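\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\let\epsilon\varepsilon
\let\phi\varphi
\def\X{\mathcal X}
\def\M{\mathcal M}
\def\comp{\operatorname{comp}}

\begin{document}
\title{How much memory does it take to defeat Bayes?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider sequential probability forecasting under log loss, where the goal is to compete with a set $C$ of predictors on arbitrary data. Ryabko showed that sublinear regret may be attainable while every Bayesian predictor with a prior on $C$ has linear regret. The predictors in his example have infinite memory. We determine how far the memory can be reduced. If all forecast probabilities are at least $\delta$ and regret $T^r$ is attainable, $0\le r<1$, then the threshold is $(1-r)\log_{1/\delta}T$ symbols. At or below the threshold, some prior always has sublinear regret, and we find its exact worst-case exponent. Above it, there are sets on which all priors have linear regret. If a fraction $\sigma$ of the memory is in excess of the threshold, the worst-case regret per step of the best prior is of order $\sqrt\sigma$ for three or more symbols, but of order $\sigma\log(e/\sigma)$ for two.
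\end{abstract}

\section{Introduction}
Symbols $x_1,x_2,\dots$ from a finite alphabet $\X$ arrive one at a time, and a predictor has to assign probabilities to each of them before it is seen. Nothing is assumed about the data. The predictor is judged by its regret: the excess of its log loss over that of the best member of a given set $C$ of predictors, which we call experts.

The standard method is to put a prior on $C$. In \cite{R16}, Ryabko constructed a set $C$ for which sublinear regret is attainable, yet every prior results in linear regret. Each expert in this set is attached to an infinite sequence, and remembers forever whether the data has departed from it. The same paper asks for which sets it is enough to combine the experts themselves. Since most models in use look only at the recent past, it is natural to ask {\em whether the failure of Bayes needs a long memory, and how long}.

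To make the question meaningful we require all forecast probabilities to be at least some $\delta>0$; Section~\ref{s:disc} explains why. The experts may depend on time in an arbitrary way. Suppose first that some predictor has bounded regret with respect to $C$, and that at time $t$ the experts look at the last $a\log_{1/\delta}t$ outcomes. We show that all priors can have linear regret if $a>1$, and that this is impossible if $a\le1$. Thus, the example of \cite{R16} can be improved from infinite to logarithmic memory, and the constant in front of the logarithm is exact.

More generally, for every memory length on this scale and every polynomial rate of optimal regret, we give matching upper and lower bounds on how bad the best prior can be. Below the threshold they match in the exponent, and above it they match up to constant factors. Linear regret sets in continuously, at a speed that is different for binary and for larger alphabets.

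\noindent{\bf Prior work.}
When the data is generated by a member of $C$, or is predicted by one with vanishing error, a discrete prior succeeds whenever any predictor does \cite{R10,R11}. In the first of these cases a prior matches any predictor up to $O(\log T)$ \cite{R19}. For arbitrary data, the closest result is the example of \cite{R16}, which is also presented in \cite{R19,R20}. Cesa-Bianchi and Lugosi \cite{CL01} bounded the minimax regret by metric properties of the experts, and pointed out that the Bayesian weighted average can be suboptimal. Mourtada \cite{M23} characterized the minimax regret for memoryless Gaussian experts. We are not aware of earlier results relating the regret of the best prior to the memory of the experts.

Our upper bounds borrow three ideas. The first is the R\'enyi centre of a channel and its fixed-point property, from the work of Augustin \cite{A78} and Csisz\'ar \cite{C95}. The second is to deduce that a set is small from a coupling with small mutual information, as in the recent Bayesian proofs of lower bounds for Gaussian and Bernoulli processes \cite{Z26,LZ26}. Our Lemma~\ref{l:local} plays the role of Sudakov's minoration, and for memoryless experts it gives the exponent which that inequality suggests. The third is to fix coordinates until the remaining ones are well spread, as in \cite{G16}.

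\section{Preliminaries}
Logarithms are natural unless a base is shown. Fix an alphabet $\X=\{0,\dots,K-1\}$ with $K\ge2$, and a number $\delta\in(0,1/K)$. Let $\Lambda:=\log(1/\delta)$. The constants in $\lesssim$ and $\gtrsim$ depend only on $K$ and $\delta$. We write $x_{1..T}$ for $x_1,\dots,x_T$, and $x_J$ for the restriction of $x$ to a set of times $J$. All intervals of time are intervals of integers.

A predictor is a probability measure on $\X^\infty$, or on $\X^T$ when the horizon is fixed. As in \cite{R16}, the regret of $\rho$ with respect to $\mu$ on data generated by $\nu$, and its asymptotic average with respect to a set $C$, are
$$
R^\nu_T(\mu,\rho):=E_\nu\log\frac{\mu(x_{1..T})}{\rho(x_{1..T})},\qquad
\bar R^\nu(C,\rho):=\sup_{\mu\in C}\limsup_{T\to\infty}\frac1T R_T^\nu(\mu,\rho).
$$
The worst-case regret is
$$
R_T(C,\rho):=\sup_\nu\sup_{\mu\in C}R_T^\nu(\mu,\rho)=\sup_{\mu\in C}\max_{x\in\X^T}\log\frac{\mu(x)}{\rho(x)}.
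$$
Its minimum over all $\rho$ is
$$
R_T^*(C)=\log\sum_{x\in\X^T}\sup_{\mu\in C}\mu(x),
$$
and is attained by normalizing $\sup_\mu\mu(x)$ \cite{S87}. A predictor is {\em Bayesian} if it equals $\int\mu\,dW(\mu)$ for a prior $W$ concentrated on $C$. Let $B_T(C)$ be the infimum of $R_T(C,\phi)$ over Bayesian predictors $\phi$.

A measure has {\em floor} $\delta$ if all its conditional probabilities $\mu(x_t|x_{1..t-1})$ are at least $\delta$. It has {\em memory} $m$ if they depend on the past only through $t$ and the last $m$ outcomes. Let $\M_m$ be the set of measures with both properties. We study
$$
B(T,m,R):=\sup\{B_T(C):\ C\subset\M_m,\ R^*_T(C)\le R\}.
$$
Throughout, $\ell:=m+1$ and $\kappa:=\delta^\ell$. Every expert gives every word of length $\ell$ probability at least $\kappa$, whatever the past. The losses of two experts differ by at most $\Lambda$ on each step, so $B(T,m,R)\le\Lambda T$.

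Finally, for $\sigma\in[0,1]$ define
$$
\psi(\sigma):=\begin{cases}\sqrt\sigma&\text{if }K\ge3,\\ \sigma\log(e/\sigma)&\text{if }K=2,\end{cases}
$$
with $\psi(0)=0$. This function is increasing and concave.

\section{Main result}
\begin{theorem}\label{th:main}
Let $a\ge0$ and $0\le r<1$. Let $T\to\infty$, with $m=(a+o(1))\log_{1/\delta}T$ and $R=T^{r+o(1)}$.
\begin{itemize}
\item[(i)] If $a+r\le1$, then
$$
B(T,m,R)=T^{\beta+o(1)},\qquad \beta:=\max\Big\{a+r,\ \frac{1+a+2r}{3}\Big\}.
$$
\item[(ii)] If $a+r\ge1$, then, with $\sigma:=(a+r-1)/a$,
$$
c_1\psi(\sigma)-o(1)\le\frac{B(T,m,R)}{T}\le c_2\psi(\sigma)+o(1),
$$
where $c_1,c_2>0$ depend only on $K$ and $\delta$.
\end{itemize}
\end{theorem}

The same holds when neither the set nor the prior may depend on the horizon, which is the setting of \cite{R16}. Call a set $C$ of measures on $\X^\infty$ an {\em $(a,r)$-set} if its members have floor $\delta$, their forecasts at time $t$ depend only on $t$ and the last $\lfloor a\log_{1/\delta}t\rfloor$ outcomes, and some predictor $\rho$ has $R_T(C,\rho)=O(T^r)$.

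\begin{theorem}\label{th:any}
Let $a,r,\beta,\sigma$ be as above.
\begin{itemize}
\item[(i)] For every $(a,r)$-set $C$ there is a Bayesian predictor $\phi$ with a discrete prior such that $R_T(C,\phi)$ satisfies the upper bounds of Theorem~\ref{th:main}. In particular, if $a+r\le1$ then $\bar R^\nu(C,\phi)\le0$ for all $\nu$.
\item[(ii)] There is an $(a,r)$-set $C$ with the following property. For every Bayesian predictor $\phi$ there are $\mu\in C$ and a measure $\nu$ such that, along a sequence of times $T\to\infty$, we have $R^\nu_T(\mu,\phi)\ge T^{\beta-o(1)}$ if $a+r\le1$, and $R^\nu_T(\mu,\phi)\gtrsim\psi(\sigma)T$ if $a+r>1$. In the latter case, $\bar R^\nu(C,\phi)\gtrsim\psi(\sigma)>0$.
\end{itemize}
\end{theorem}

\begin{remark}[No rate prescribed]
If the optimal regret is only required to be $o(T)$, the dividing line is between bounded and unbounded memory. For fixed $m$, Proposition~\ref{p:up1} below shows that $R_T^*(C)=o(T)$ implies $B_T(C)=o(T)$. If $m\to\infty$, however slowly, Proposition~\ref{p:low2} gives sets with $R_T^*(C)=o(T)$ and $B_T(C)\gtrsim T$.
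\end{remark}

Let us first describe the ideas informally. To defeat Bayes we need many sequences, each with its own expert who outperforms the others on it. To keep the optimal regret small, the experts should disagree only after contexts that they all regard as unlikely. With memory $m$, no context is less likely than $\delta^m$. So a substantial disagreement on every step costs a regret of about $T\delta^m$, and this is the threshold.

Just above the threshold, the simplest example takes a set of unlikely sequences with entropy $h$ per step, and lets each expert raise its forecast for its own sequence once it has seen $m$ symbols of it. There are $e^{hm}$ such contexts, and the optimal predictor has to pay for all of them. This allows only $h\lesssim\sigma$. We do better by making each expert {\em worse} than all the others at the entrance to its own sequence. The cost of such a handicap is not multiplied by the number of experts. A handicap of about $h^2m$, recovered at rate $h$, delays the expert's lead by about $hm$ steps. These additional unlikely steps cancel the factor $e^{hm}$. We can afford a handicap of order $\sigma m$, which gives $h\approx\sqrt\sigma$. On a binary alphabet at most one continuation of each word is unlikely, so there are too few unlikely sequences to reach this value.

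For the upper bounds, we show that a small amount of information makes the experts nearly agree on all short windows. After that we pay for identifying only those parts of the data on which they can still disagree.

\subsection{Two tools}
Say that $C$ is {\em $b$-hard} at horizon $T$ if there is a random pair $(Y,\mu^*)\in\X^T\times C$ such that
\begin{equation}\label{eq:hard}
E\,\frac{\mu(Y)}{\mu^*(Y)}\le e^{-b}\quad\text{for every }\mu\in C.
\end{equation}
Integrating over a prior, we see that \eqref{eq:hard} also holds for every Bayesian predictor in place of $\mu$. Hence $B_T(C)\ge b$.

For the opposite direction, choose for every $y\in\X^T$ an expert $\mu_y\in C$ with $\mu_y(y)\ge e^{-1}\sup_{\mu\in C}\mu(y)$.

\begin{lemma}\label{l:dual}
Let $C\subset\M_m$. Suppose that for every distribution $\nu$ on $\X^T$ there is a set $A$ with $\nu(A)>0$ such that, for independent $Y,Y'$ with law $\nu(\cdot|A)$,
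\begin{equation}\label{eq:dual}
\log\frac1{\nu(A)}+E\log\frac{\mu_Y(Y)}{\mu_{Y'}(Y)}\le b.
\end{equation}
Then some finitely supported prior has worst-case regret at most $b+1$.
\end{lemma}
\begin{proof}
By Jensen's inequality,
$$
E\sum_y\nu(y)\frac{\mu_{Y'}(y)}{\mu_y(y)}\ge\nu(A)\,E\frac{\mu_{Y'}(Y)}{\mu_Y(Y)}\ge e^{-b}.
$$
The minimax theorem for the finite matrix $\mu_{y'}(y)/\mu_y(y)$ now gives a mixture $\phi$ of the $\mu_{y'}$ with $\phi(y)\ge e^{-b}\mu_y(y)$ for all $y$.
\qed\end{proof}

We call the first term in \eqref{eq:dual} the {\em cost} of $A$. Costs add up under successive conditioning.

For $\lambda\ge1$ and positive distributions $P,f$ on a finite set, let
$$
D(P,f):=\frac1\lambda\log\sum_wP(w)\Big(\frac{P(w)}{f(w)}\Big)^{\lambda}\ \ge0
$$
be the R\'enyi divergence of order $1+\lambda$.

\begin{lemma}\label{l:local}
Let $C\subset\M_m$ and $R_T^*(C)\le R$, where $R\ge1$. Let $\lambda\ge1$, let $L$ be a positive integer, and let $\mu$ be a random element of $C$ taking finitely many values. There are fixed words $u_i\in\X^{i-1}$ and positive distributions $f_i$ on $\X^{\min\{L,T-i+1\}}$, $i=1,\dots,T$, such that
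\begin{equation}\label{eq:local}
\sum_{i=1}^TD\big(\mu(\cdot|u_i),f_i\big)\le2LR
\end{equation}
with probability at least $e^{-6\lambda LR}$.
\end{lemma}
\begin{proof}
First let $P$ be a random positive distribution on a finite set, taking finitely many values. The function $f\mapsto E\,D(P,f)$ tends to infinity at the boundary of the simplex, so it has an interior minimizer $f$. Define the distribution
$$
Q_P:=P^{1+\lambda}f^{-\lambda}e^{-\lambda D(P,f)}.
$$
The partial derivatives of this function at $f$ are $-E\,Q_P(w)/f(w)$, and they must all be equal. Thus
\begin{equation}\label{eq:centre}
E\,Q_P=f,\qquad \log\frac{Q_P}{f}=(1+\lambda)\log\frac Pf-\lambda D(P,f).
\end{equation}

Fix a residue class modulo $L$. Cut $[1,T]$ into blocks that start at time 1 and at the times in this class. Generate a sequence $X$ block by block as follows. For the block starting at $i$, apply the above to $P=\mu(\cdot|X_{1..i-1})$, under the conditional law of $\mu$ given $X_{1..i-1}$, and draw the block from $Q_P$. By \eqref{eq:centre}, the law of the block given only $X_{1..i-1}$ is $f$.

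Let $F$ be the law of $X$, let $I$ be the mutual information between $\mu$ and $X$, and let $G:=E\log(\mu(X)/F(X))$. Let $\Delta(\mu,X)$ be the sum of $D(P,f)$ over the blocks. Summing \eqref{eq:centre} and taking expectations gives
$$
I=(1+\lambda)G-\lambda E\Delta .
$$
We have $G\le I$, since $I-G$ is the expected KL divergence of the conditional law of $X$ from $\mu$. Also $G\le R$, since $\mu\le e^R\rho$ for a fixed $\rho$ and $E\log(\rho(X)/F(X))\le0$. Consequently $E\Delta\le R$ and $I\le2\lambda R$.

The event $\{\Delta\le2R\}$ therefore has probability at least $1/2$. Let $p$ be its probability when $\mu$ and $X$ are drawn independently from their marginal laws. The data-processing inequality gives $I\ge\frac12\log(1/p)-\log2$, so $p\ge e^{-6\lambda R}$. Hence there is a fixed $x$ such that $\Delta(\mu,x)\le2R$ with probability at least $e^{-6\lambda R}$. This $x$ defines $u_i$ and $f_i$ for all $i$ in the residue class. Condition $\mu$ on this event, and repeat for each of the other residue classes.
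\qed\end{proof}

We record what a small divergence implies. Let $\min_wP(w)\ge\theta$ and $D=D(P,f)$. Keeping one term of the sum that defines $D$, we get
\begin{equation}\label{eq:z}
z:=\max_w\log\frac{P(w)}{f(w)}\le D+\frac{\log(1/\theta)}{\lambda},\qquad
\frac12\|P-f\|_1\le1-e^{-z}\le z.
\end{equation}
Moreover,
\begin{equation}\label{eq:tau}
\tau:=\max_w\Big|\frac{f(w)}{P(w)}-1\Big|\le\Big(6+\log\frac1\theta\Big)\frac D\theta+\sqrt{\frac{6D}{\lambda\theta}}.
\end{equation}
For $\lambda D\ge1$ this follows from \eqref{eq:z}, because $\tau\le z/\theta$. For $\lambda D<1$ put $\xi=f/P-1$, so that $E_P\xi=0$. The inequalities $(1+\xi)^{-\lambda}\ge e^{-\lambda\xi}$ and $e^{-u}-1+u\ge\frac13\min\{u^2,|u|\}$ give
$$
2\lambda D\ge e^{\lambda D}-1\ge E_P\big(e^{-\lambda\xi}-1+\lambda\xi\big)\ge\frac\theta3\min\{\lambda^2\tau^2,\lambda\tau\},
$$
which again yields \eqref{eq:tau}.

\subsection{Upper bounds}
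In both proofs below we fix $C\subset\M_m$ with $R^*_T(C)\le R$ and a distribution $\nu$ on $\X^T$, and verify \eqref{eq:dual}. We apply Lemma~\ref{l:local} to $\mu_y$ with $y$ drawn from $\nu$, and denote by $A_1$ the set of those $y$ for which $\mu_y$ satisfies \eqref{eq:local}.

For $t>m$ let $J_t:=[t-m,t]$. For two experts $\mu,\mu'$ and a word $w=vx$, where $v\in\X^m$ and $x\in\X$, let
$$
d_t^{\mu,\mu'}(w):=\Big|\log\frac{\mu(x_t=x\,|\,x_{t-m..t-1}=v)}{\mu'(x_t=x\,|\,x_{t-m..t-1}=v)}\Big|\le\Lambda .
$$
Since the memory is $m$, these conditional probabilities can be computed from $\mu(\cdot|u_{t-m})$ and $\mu'(\cdot|u_{t-m})$, whatever the word $u_{t-m}$ is.

\begin{proposition}\label{p:up1}
For $1\le R\le T$,
$$
B(T,m,R)\lesssim\ell^2\left(\frac R\kappa+\Big(\frac{TR^2}\kappa\Big)^{1/3}\right).
$$
\end{proposition}
\begin{proof}
Take $L=\ell$ and $\lambda=(T/(\kappa R))^{1/3}\ge1$. For $y\in A_1$ and $i\le T-m$, let $\tau_i(y)$ be the quantity $\tau$ for $P=\mu_y(\cdot|u_i)$ and $f=f_i$. By \eqref{eq:local}, \eqref{eq:tau} with $\theta=\kappa$, and the Cauchy--Schwarz inequality,
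$$
\sum_i\tau_i(y)\lesssim\frac{\ell^2R}\kappa+\sqrt{\frac{T\ell R}{\lambda\kappa}}.
$$
For $y,y'\in A_1$ and all $w$ we have $d_{i+m}^{\mu_y,\mu_{y'}}(w)\lesssim\tau_i(y)+\tau_i(y')$. This is trivial if one of the two terms exceeds $1/2$. Otherwise, the log-probabilities that the two experts give after $u_i$ to any word of length $\ell$, and hence to any word of length $m$, differ by at most $2(\tau_i(y)+\tau_i(y'))$.

The first $m$ steps contribute at most $\Lambda m$. With $A=A_1$, the left-hand side of \eqref{eq:dual} is thus at most a constant times
$$
\lambda\ell R+\ell+\frac{\ell^2R}\kappa+\sqrt{\frac{T\ell R}{\lambda\kappa}},
$$
and it remains to substitute $\lambda$.
\qed\end{proof}

\begin{proposition}\label{p:up2}
Let $1\le R\le T$ and $S:=\log(1+R/(\kappa T))+6\log(2\ell)$. Then
$$
B(T,m,R)\lesssim\ell+T\,\psi(\min\{1,S/\ell\}).
$$
\end{proposition}
\begin{proof}
We may assume that $S/\ell$ is below a sufficiently small constant, since otherwise the bound $\Lambda T$ suffices. Put $\zeta:=\ell^5R/T$. By the definition of $S$, and since $S\le\Lambda\ell$,
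\begin{equation}\label{eq:zeta}
\ell\zeta\le\kappa e^S\le1.
\end{equation}

{\em Step 1: the experts agree on most windows.}
Take $L=2\ell$ and $\lambda=T/(\ell^2R)$, which is at least 1 by \eqref{eq:zeta}. The cost of $A_1$ is at most $12T/\ell$. From now on we consider only the experts $\mu_y$ with $y\in A_1$. Call a time $i$ {\em good} for $\mu$ if $\mu(\cdot|u_i)\le e^\zeta f_i$, and {\em bad} otherwise. By \eqref{eq:local} and \eqref{eq:z},
$$
\sum_i\max_w\log\frac{\mu(w|u_i)}{f_i(w)}\le4\ell R+2\Lambda\ell^3R.
$$
All the terms are non-negative, so each expert has $\lesssim T/\ell^2$ bad times.

We use the same notation for a distribution on words and for its marginals on prefixes. Let $i\le T-m$ be good for $\mu$ and $\mu'$, and write $P=\mu(\cdot|u_i)$ and $P'=\mu'(\cdot|u_i)$. By \eqref{eq:z}, both are within $\zeta$ of $f_i$ in total variation, so $\|P-P'\|_1\le4\zeta$. Since
$$
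P(v)\,|P(x|v)-P'(x|v)|\le|P(vx)-P'(vx)|+P'(x|v)\,|P(v)-P'(v)|,
$$
and the logarithm is $1/\delta$-Lipschitz on $[\delta,1]$, we obtain
\begin{equation}\label{eq:avg}
\sum_{w\in\X^\ell}P(w)\,d^{\mu,\mu'}_{i+m}(w)\le8\zeta/\delta.
\end{equation}

{\em Step 2: fixing exceptional windows.}
Suppose that some of the windows $[i,i+\ell'-1]\subset[1,T]$ of a common length $\ell'$ are each given a list of at most $N$ words. Let $Z(y)$ be the union of those windows on which $y$ belongs to the list. In a minimal family of such windows with union $Z(y)$, at most two start within any $\ell'$ consecutive times: of three, the middle one would be redundant. So the pair $(Z(y),y_{Z(y)})$ takes at most $(1+\ell'N)^{2T/\ell'}$ values. At an additional cost of at most
\begin{equation}\label{eq:list}
\frac{2T}{\ell'}\log(1+\ell'N)
\end{equation}
we can pass to a set $A_2\subset A_1$ on which this pair has a constant value $(Z_0,z_0)$.

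Fixed symbols are useful for the following reason. If $y_{J_t}$ is constant on $A$, then step $t$ contributes exactly zero to the expectation in \eqref{eq:dual}, because $\mu_Y$ and $\mu_{Y'}$ have the same law and are evaluated on the same fixed word.

{\em Step 3: two symbols.}
Let $K=2$. For each $i\le T-m$ choose an expert $\mu^i$ for which $i$ is good, and list the words $w\in\X^\ell$ with $\mu^i(w|u_i)\le\ell\zeta$. If there is no such expert, the list is empty.

After each history, designate one symbol to which $\mu^i$ gives probability at least $1/2$. A word is determined by the set of steps on which it takes the designated symbol. If there are $k$ such steps, its probability is at least $\kappa(2\delta)^{-k}$. By \eqref{eq:zeta}, a listed word has $k\le k_0:=S/\log(1/(2\delta))$, and $k_0\le\ell$. So we can take $N=(e\ell/k_0)^{k_0}$, and the cost \eqref{eq:list} is $\lesssim T\psi(S/\ell)$.

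Take $A=A_2$. The steps with $J_t\subset Z_0$ contribute zero. For every other $t>m$, the word $Y_{J_t}$ is not listed. If $i=t-m$ is good for both $\mu_Y$ and $\mu_{Y'}$, then comparing each of them with $\mu^i$ by \eqref{eq:avg} shows that their losses on step $t$ differ by $\lesssim1/\ell$. Bad times contribute $\lesssim T/\ell^2$ in total, and the first $m$ steps $\lesssim\ell$. This proves the proposition for $K=2$.

{\em Step 4: more symbols, large gains are exceptional.}
Let $K\ge3$ and $n:=\lceil\sqrt{S\ell}\,\rceil$, so that $S\le n\le\ell/2$. Cut $[m+1,T]$ into consecutive {\em segments} of length $n$. The remainder and the first $m$ steps contribute $\lesssim\ell$, and we ignore them. The {\em window} of the segment $U=[i+m,i+m+n-1]$ is $[i,i+m+n-1]$. Call $U$ good for $\mu$ if all of $i,\dots,i+n-1$ are good for $\mu$. The bad segments of each expert have total length $\lesssim T/\ell$.

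Choose an expert $\mu^U$ for which $U$ is good, put $P^U:=\mu^U(\cdot|u_i)$, and list the words $w\in\X^{m+n}$ with $f_i(w)>2P^U(w)$. Again the list is empty if there is no such expert. Each listed word contributes more than $\delta^{m+n}$ to the total variation distance between $f_i$ and $P^U$. So there are at most $\zeta\delta^{-m-n}\le e^{S+\Lambda n}$ of them, and the cost \eqref{eq:list} of $A_2$ is $\lesssim Tn/\ell$.

Let $U$ be good for $\mu$, let $P=\mu(\cdot|u_i)$, and let $w=vv'$ be unlisted, where $v\in\X^m$. Then
\begin{equation}\label{eq:gain}
\log\frac{P(v'|v)}{P^U(v'|v)}=\log\frac{P(w)}{P^U(w)}+\log\frac{P^U(v)}{P(v)}
\le\log(2e^\zeta)+\log\Big(1+\frac{2\zeta}\kappa\Big)\lesssim S.
\end{equation}
The left-hand side is the gain of $\mu$ over $\mu^U$ during $U$, on any sequence that equals $w$ on the window of $U$.

{\em Step 5: spreading the remaining windows.}
We also need $\mu_{Y'}$ to lose little with respect to $\mu^U$. For $Z\subset[1,T]$, let $\comp(Z)$ be the number of its maximal intervals, which we call components. Among all $Z\supset Z_0$ and $z\in\X^Z$, choose a pair maximizing
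$$
\log\nu(y_Z=z\,|\,A_2)+\frac Sn|Z|-S\comp(Z),
$$
and let $A:=\{y\in A_2:y_Z=z\}$. We have $\comp(Z_0)\le T/\ell$, so comparison with $(Z_0,z_0)$ shows that the additional cost is at most $ST/n+ST/\ell$. By maximality, for every $t>m$ and every word $w$,
$$
\nu(y_{J_t}=w\,|\,A)\le\exp\Big(-\frac Sn|J_t\setminus Z|+S\big(\comp(Z\cup J_t)-\comp(Z)\big)\Big).
$$
It follows that
\begin{equation}\label{eq:spread}
\max_w\nu(y_{J_t}=w\,|\,A)\le e^{-S}
\end{equation}
in each of three cases: if $J_t$ is disjoint from $Z$ (as $\ell\ge2n$); if it meets at least two components; and if it meets one component and $|J_t\setminus Z|\ge n$. In the remaining case, $J_t$ meets just one component $[p,p']$, this component has length at least $\ell/2$, and either $J_t\subset[p,p']$, or $p'<t<p'+n$, or $p+m-n<t<p+m$.

Call a segment {\em marginal} if it meets $[p',p'+n-1]$ or $[p+m-n+1,p+m]$ for some component $[p,p']$ of length at least $\ell/2$. There are at most $8T/\ell$ marginal segments, and together they contribute $\lesssim Tn/\ell$ to \eqref{eq:dual}.

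Let $U$ be any other segment. Suppose it contains a time $t$ with $J_t$ inside a component $[p,p']$, that is, $t\in[p+m,p']$. It contains neither $p+m$ nor $p'$, so it lies between them. Its whole window is then in $Z$, and it contributes zero.

Otherwise, \eqref{eq:spread} holds for all $t\in U$. Moreover, the window of $U$ is not contained in $Z_0$, so $Y$ is unlisted there. When $U$ is good for both $\mu_Y$ and $\mu_{Y'}$, by \eqref{eq:gain} the gain of $\mu_Y$ over $\mu_{Y'}$ during $U$ is at most a constant times $S$, plus
$$
\sum_{t\in U}d_t^{\mu^U,\mu_{Y'}}(Y_{J_t}).
$$
Fix $Y'$ such that $U$ is good for $\mu_{Y'}$. By \eqref{eq:spread}, \eqref{eq:avg} and \eqref{eq:zeta}, the expectation of each term over $Y$ is $\lesssim e^{-S}\zeta/\kappa\le1/\ell$. Bad segments contribute $\lesssim T/\ell$ in total.

Adding up the costs and the contributions, we bound the left-hand side of \eqref{eq:dual} by a constant times $\ell+Tn/\ell+TS/n\lesssim\ell+T\sqrt{S/\ell}$.
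\qed\end{proof}

\subsection{Lower bounds}
The first construction is for use below the threshold.

\begin{proposition}\label{p:low1}
Let $N:=\lfloor T/(2\ell)\rfloor\ge1$ and $1/N\le\epsilon\le\min\{1,1/\delta-K\}$. There is a finite $(\epsilon N/8-1)$-hard set $C\subset\M_m$ with
$$
R_T^*(C)\le2N\epsilon\min\big\{\delta^{m+1},\sqrt{\epsilon\delta^m}\big\}.
$$
\end{proposition}
\begin{proof}
Let $\pi$ give probability $\delta$ to each non-zero symbol and the rest to 0. Obtain $\pi'$ from $\pi$ by moving mass $\epsilon\delta$ from 0 to 1. Both have floor $\delta$. By Hoeffding's inequality, a Hamming ball of radius $N/4$ occupies at most a fraction $e^{-N/8}$ of $\{0,1\}^N$. The greedy (Gilbert--Varshamov) construction therefore gives a set $\mathcal S\subset\{0,1\}^N$ with pairwise distances at least $N/4$ and of size $\lceil e^{\epsilon N/8}\rceil\le e^{\epsilon N}$.

Cut the first $2N\ell$ steps into stretches of length $\ell$, labelled $(j,0)$ and $(j,1)$ for $j=1,\dots,N$. For $s\in\mathcal S$, the expert $\mu_s$ forecasts $\pi'$ on the last step of each stretch $(j,s_j)$, provided that the previous $m$ symbols are all 1. In all other cases it forecasts $\pi$. Let $y(s)$ be the sequence that equals 1 on the stretches $(j,s_j)$ and 0 elsewhere. For $s'\ne s$ we have $\mu_{s'}(y(s))/\mu_s(y(s))\le(1+\epsilon)^{-N/4}$. So, for $s$ uniform on $\mathcal S$ and any $s'\in\mathcal S$,
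$$
E\frac{\mu_{s'}(y(s))}{\mu_s(y(s))}\le\frac1{|\mathcal S|}+(1+\epsilon)^{-N/4}\le2e^{-\epsilon N/8},
$$
which proves hardness.

The density of $\mu_s$ with respect to $\pi^{\otimes T}$ is $\prod_j(1+\xi_{j,s_j})$, where each $\xi$ depends only on its own stretch. Under $\pi^{\otimes T}$ these variables are independent, with $E\xi=0$, $|\xi|\le\epsilon$, $E\xi^2\le\epsilon^2\delta^m$ and $E\max\{\xi,0\}=\epsilon\delta^{m+1}$. We have
$$
R_T^*(C)=\log E\max_{s\in\mathcal S}\prod_j(1+\xi_{j,s_j}).
$$
Bounding the maximum by the product of $1+\max\{\xi,0\}$ over all stretches gives $R^*_T(C)\le2N\epsilon\delta^{m+1}$. This suffices if $\epsilon>\delta^m$. Otherwise take $\lambda=(\epsilon\delta^m)^{-1/2}\in[1,1/\epsilon]$. Then $E(1+\xi)^\lambda\le Ee^{\lambda\xi}\le1+\lambda^2\epsilon^2\delta^m$. Bounding the $\lambda$th power of the maximum by the sum of $\lambda$th powers, and using Jensen's inequality, we get
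$$
R^*_T(C)\le\frac{\log|\mathcal S|}\lambda+N\lambda\epsilon^2\delta^m\le2N\epsilon\sqrt{\epsilon\delta^m}.
$$
\qed\end{proof}

The second construction is the one with the handicap.

\begin{proposition}\label{p:low2}
There are $c,c'>0$, depending only on $K$ and $\delta$, such that the following holds. For every $\sigma\in(0,1]$, all $m\ge m_0(\sigma)$ and all $T$, there is a finite $(c\psi(\sigma)T-c'm)$-hard set $C\subset\M_m$ with
$$
R_T^*(C)\le T\delta^{(1-\sigma)m}.
$$
\end{proposition}
\begin{proof}
Let $q\ge q_0$ be an integer, where $q_0$ is a sufficiently large constant, and let $h:=(\log q)/q$. We choose $q$ as a function of $\sigma$ at the end. The $o(\cdot)$ terms refer to $m\to\infty$ with $q$ fixed.

{\em Cells.}
Cut time into {\em cells} of length $q$. A cell is {\em valid} if it consists of one 0 and $q-1$ ones. The set $V$ of valid cells has $q$ elements.

Put $\eta:=1/m$ and $\delta':=(1+\eta)\delta$, and fix $\Gamma>0$ with $\delta(e^\Gamma+K-1)<1$. For $g\in[0,\Gamma]$, let $\pi_g$ give probability $\delta'e^g$ to the symbol 1. If $K=2$, the rest goes to 0. If $K\ge3$, each symbol other than 1 and 2 gets $\delta'$, and the rest goes to 2. For large $m$ all these probabilities are at least $\delta'$. Define three laws of a cell,
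$$
P:=\pi_0^{\otimes q},\qquad H:=\pi_g^{\otimes q}\ \text{ with }g=\frac{\log(q/\delta)}{q-1},\qquad G:=\pi_\Gamma^{\otimes q}.
$$
Each of them is constant on $V$. Denote by $p$ the value of $P$ on $V$, and by $\omega$ that of $G/P$. For $q\ge q_0$ and large $m$,
\begin{equation}\label{eq:cells}
H\le q^2P,\qquad H\ge qP\text{ on }V,\qquad e^{\Gamma q/2}\le\omega\le e^{\Gamma q},\qquad q^3p\le\delta^{q/2}\le\tfrac12 .
\end{equation}
Also $\delta^q\le p\le(\delta')^{q-\chi}$, where $\chi=1$ if $K=2$ and $\chi=0$ otherwise. This is the only place where the two cases differ. Set
$$
M:=\Big\lfloor\frac mq\Big\rfloor-1,\quad
n:=\Big\lceil\frac{2hM}\Lambda\Big\rceil,\quad
k:=\Big\lceil\frac{4(n+1)\log q+2\log m}{\Gamma q}\Big\rceil,\quad j:=M-k.
$$
Then $j>n$ for large $m$, and
\begin{equation}\label{eq:par}
q^M(q^3p)^n\le1,\qquad \eta\,\omega^k\ge q^{2(n+1)},\qquad n\log q+qk\lesssim h^2m+o(m).
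\end{equation}

{\em The experts.}
For $O\subset V^j$ define a distribution on $M$ cells by
$$
Q_O:=\frac1{N_O}\Big(P^{\otimes M}+\eta\,p^j\sum_{w\in V^j\setminus O}\mathbf 1_w\otimes G^{\otimes k}\Big),\qquad N_O:=1+\eta\,p^j(q^j-|O|),
$$
where $\mathbf 1_w$ is the unit mass at $w$. Thus, $Q_O$ favours all valid words of $M$ cells except those that begin with a word in $O$.

The distribution $Q_O$ has floor $\delta$. Indeed, on the first $j$ cells its density with respect to $P^{\otimes j}$ varies by a factor of at most $1+\eta$, so its conditional probabilities are at least $\delta'/(1+\eta)=\delta$. Given these cells, it is a mixture of $P^{\otimes k}$ and $G^{\otimes k}$, and mixtures preserve the floor.

Split the data into {\em excursions}, each consisting of some number $l\ge0$ of valid cells followed by one invalid cell. For each infinite sequence $y$ of valid cells, define an expert $\mu_y$ by the following rules.
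\begin{itemize}
\item On the first $M$ cells of an excursion, or until it ends, the expert uses the conditional probabilities of $Q_O$. Here $O$ consists of the $q^n$ words in $V^j$ whose cells $n+1,\dots,j$ agree with $y$ at the corresponding times.
\item On each later cell of the excursion, the expert uses $H$ if the preceding $M$ cells agree with $y$, and $P$ otherwise.
\end{itemize}
These rules require only the time, the last $M$ complete cells and the current cell. Hence $\mu_y\in\M_m$. Let $C$ be the finite set of restrictions of these experts to $\X^T$.

{\em The optimal regret is small.}
For an excursion $\mathbf e$, write $\mu_y(\mathbf e)$ for its probability given that an excursion starts at a specified time. The envelope $F(\mathbf e):=\sup_y\mu_y(\mathbf e)$ does not depend on that time. Let $\rho_0$ be the law of an excursion that uses $Q_\emptyset$ on the first $M$ cells and $P$ afterwards. Write $P(\mathbf e)$ for the probability of $\mathbf e$ when $P$ is used throughout.

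We claim that, if $\mathbf e$ has $l\le M+n$ valid cells, then
\begin{equation}\label{eq:short}
\mu_y(\mathbf e)\le\frac{N_\emptyset}{N_O}\rho_0(\mathbf e)\le(1+p^jq^n)\rho_0(\mathbf e).
\end{equation}
If $\mu_y$ never uses $H$ on $\mathbf e$, this follows from $N_OQ_O\le N_\emptyset Q_\emptyset$. If it does, then cells $s-M+1,\dots,s$ of $\mathbf e$ agree with $y$ for some $s\in[M,M+n]$. These include cells $n+1,\dots,j$, so $\mathbf e$ begins with a word in $O$. Since $H$ is used at most $n+1$ times, \eqref{eq:cells} and \eqref{eq:par} give
$$
N_O\,\mu_y(\mathbf e)\le q^{2(n+1)}P(\mathbf e)\le\eta\,\omega^kP(\mathbf e)\le N_\emptyset\,\rho_0(\mathbf e),
$$
which proves \eqref{eq:short}.

If $l>M+n$, we use the bound $F(\mathbf e)\le2\omega^kq^{2(l-M+1)}P(\mathbf e)$. The excursions with $l$ valid cells have total $P$-probability at most $(qp)^l$. So the sum of $F$ over all long excursions is at most
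$$
2q^2\omega^k(qp)^M\sum_{s>n}(q^3p)^s\le2q^2\omega^kp^M .
$$
Altogether, $\sum_{\mathbf e}F(\mathbf e)\le1+\epsilon$, where, by \eqref{eq:par} and the bounds on $p$ and $\omega$,
\begin{equation}\label{eq:eps}
\epsilon:=p^M\big(p^{-k}q^n+2q^2\omega^k\big)\le\delta^{(1-c_0(h^2+\chi/q)-o(1))m}
\end{equation}
for a constant $c_0$ depending only on $K$ and $\delta$.

Let $\rho$ generate independent excursions with probabilities proportional to $F$. On each complete excursion, the likelihood ratio of any expert to $\rho$ is at most $1+\epsilon$. Excursions are finite almost surely, so the same holds for an incomplete excursion, by summing over its completions. There are at most $T$ excursions up to time $T$, so $R_T^*(C)\le T\epsilon$.

{\em Every prior fails.}
Let $Y$ consist of independent cells, uniform on $V$, and let $\mu^*=\mu_Y$. Fix $y$ and consider the ratio $\mu_y(Y_{1..T})/\mu_Y(Y_{1..T})$. The first $M$ cells and the final incomplete cell contribute a factor of at most $\delta^{-m}$. On every other cell $\mu_Y$ uses $H$. By \eqref{eq:cells}, such a cell contributes a factor of at most 1, and of at most $1/q$ if $Y$ and $y$ differ in the preceding cell. They agree in each cell independently with probability $1/q$. Therefore
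$$
E\frac{\mu_y(Y_{1..T})}{\mu_Y(Y_{1..T})}\le\delta^{-m}(2/q)^{\lfloor T/q\rfloor-M},
$$
and $C$ is $(hT/2-c'm)$-hard for a constant $c'$.

Finally, let $q$ be the smallest integer $q\ge q_0$ with $c_0(h^2+\chi/q)\le\sigma/2$. Then \eqref{eq:eps} gives $\epsilon\le\delta^{(1-\sigma)m}$ for large $m$. If $\chi=0$, minimality of $q$ gives $h\gtrsim\sqrt\sigma$. If $\chi=1$, then, as $h^2\le1/q$, it gives $q\lesssim1/\sigma$, and so $h\gtrsim\sigma\log(e/\sigma)$.
\qed\end{proof}

\subsection{Proofs of the theorems}
\begin{proof}[of Theorem~\ref{th:main}]
We have $\ell=T^{o(1)}$ and $\kappa=T^{-a+o(1)}$. For the upper bounds we may replace $R$ by $\max\{R,1\}$.

(i) The upper bound is Proposition~\ref{p:up1}. For the lower bound, fix $\beta'\in(0,\beta)$ and apply Proposition~\ref{p:low1} with $\epsilon=T^{\beta'-1}$, which tends to 0 since $\beta\le1$. The resulting set is $T^{\beta'-o(1)}$-hard. Its optimal regret is at most $T^{\gamma+o(1)}$, where
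$$
\gamma=\min\Big\{\beta'-a,\ \frac{3\beta'-1-a}2\Big\}<r.
$$
So it is at most $R$ for large $T$. Let $\beta'\to\beta$.

(ii) Here $a>0$ and $S/\ell\to\Lambda\sigma$. The upper bound follows from Proposition~\ref{p:up2}, since $\psi(\min\{1,\Lambda\sigma\})\lesssim\psi(\sigma)$. The lower bound is trivial if $\sigma=0$. If $\sigma>0$, then $R=T\delta^{(1-\sigma+o(1))m}$, and we apply Proposition~\ref{p:low2} with $\sigma/2$.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{th:any}]
(i) Up to time $T$, the experts have memory $\lfloor a\log_{1/\delta}T\rfloor$. Let $\phi_T$ be the finite mixture given by the proofs of the upper bounds; if $a+r=1$, use Proposition~\ref{p:up2}. Then $\phi:=\sum_T\phi_T/(T(T+1))$ satisfies $R_T(C,\phi)\le R_T(C,\phi_T)+2\log(T+1)$.

(ii) For each $k$ from some large $k_0$ on, take the finite $b_k$-hard set $C_k$ given by the proof of Theorem~\ref{th:main} for horizon $2^k$, memory $\lfloor a\log_{1/\delta}2^k\rfloor$ and optimal regret at most $2^{rk}/k^2$. Here $b_k\ge0$; moreover, $b_k\ge2^{(\beta-o(1))k}$ if $a+r\le1$, and $b_k\gtrsim\psi(\sigma)2^k$ otherwise.

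Let $C$ consist of all measures that are uniform before time $2^{k_0}$, and that on each epoch $[2^k,2^{k+1}-1]$, $k\ge k_0$, run some member of $C_k$ afresh. Let $\rho$ be built in the same way from the optimal predictors for the sets $C_k$. A bound on the likelihood ratio for a whole epoch also holds for its prefixes, by summation. Hence $R_T(C,\rho)\le\sum_{k_0\le k\le\log_2T}2^{rk}/k^2=O(T^r)$, and $C$ is an $(a,r)$-set.

Draw the pairs in \eqref{eq:hard} independently for all epochs, and concatenate them, after an arbitrary initial word, into $Y\in\X^\infty$ and $\mu^*\in C$. With $T_k:=2^{k+1}-1$, we have
$$
E\frac{\phi(Y_{1..T_k})}{\mu^*(Y_{1..T_k})}\le e^{-b_k}
$$
for every $\phi\in C$, and so, by Fubini's theorem, for every Bayesian $\phi$. By Markov's inequality and the Borel--Cantelli lemma, almost surely
$$
\log\frac{\mu^*(Y_{1..T_k})}{\phi(Y_{1..T_k})}\ge b_k-2\log k
$$
for all large $k$. Fix such a realization, let $\mu=\mu^*$, and let $\nu$ be concentrated on~$Y$.
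\qed\end{proof}

\section{Discussion}
The failure of Bayesian prediction found in \cite{R16} does not require infinite memory, zero probabilities or a third symbol. It can occur for binary experts with logarithmic memory and forecasts bounded away from zero, even when bounded regret is attainable. With less memory it cannot occur, however large or irregular the set of experts is. The lower bounds also apply to the code lengths of two-part codes over $C$, since $\max_kw_k\mu_k\le\sum_kw_k\mu_k$.

The floor is needed for a threshold to exist, because one very unlikely symbol can replace a long context. Proposition~\ref{p:low1} has no hidden constants, so for large $T$ we may take $\delta=1/T$, $m=0$ and $\epsilon=1$ in it. This gives memoryless experts with $R^*_T(C)\le1$ and $B_T(C)\ge T/16-2$.

Some finer questions are not settled here. Our bounds above the threshold match only up to constant factors; we do not know whether $B(T,m,R)/T$ has a limit, or what it is. At the threshold we know that $B(T,m,R)$ is both $o(T)$ and $T^{1-o(1)}$, but not its order. Finally, our examples use experts that depend on time. One can ask which rate of forgetting plays the role of the threshold when the experts are required to be stationary.

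\begin{thebibliography}{99}
\bibitem{A78}
U.~Augustin.
\newblock {\em Noisy Channels}.
\newblock Habilitation thesis, Universit\"at Erlangen-N\"urnberg, 1978.

\bibitem{CL01}
N.~Cesa-Bianchi and G.~Lugosi.
\newblock Worst-case bounds for the logarithmic loss of predictors.
\newblock {\em Machine Learning}, 43:247--264, 2001.

\bibitem{C95}
I.~Csisz\'ar.
\newblock Generalized cutoff rates and R\'enyi's information measures.
\newblock {\em IEEE Trans. Information Theory}, 41(1):26--34, 1995.

\bibitem{G16}
M.~G\"o\"os, S.~Lovett, R.~Meka, T.~Watson, and D.~Zuckerman.
\newblock Rectangles are nonnegative juntas.
\newblock {\em SIAM J. Computing}, 45(5):1835--1869, 2016.

\bibitem{LZ26}
J.~Liu and I.~Zadik.
\newblock A Bayesian proof of the Bernoulli theorem.
\newblock arXiv:2608.11031, 2026.

\bibitem{M23}
J.~Mourtada.
\newblock Universal coding, intrinsic volumes, and metric complexity.
\newblock arXiv:2303.07279, 2023.

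\bibitem{R10}
D.~Ryabko.
\newblock On finding predictors for arbitrary families of processes.
\newblock {\em J. Machine Learning Research}, 11:581--602, 2010.

\bibitem{R11}
D.~Ryabko.
\newblock On the relation between realizable and non-realizable cases of the sequence prediction problem.
\newblock {\em J. Machine Learning Research}, 12:2161--2180, 2011.

\bibitem{R16}
D.~Ryabko.
\newblock Things Bayes can't do.
\newblock In {\em Algorithmic Learning Theory}, 2016. arXiv:1610.08239.

\bibitem{R19}
D.~Ryabko.
\newblock On asymptotic and finite-time optimality of Bayesian predictors.
\newblock {\em J. Machine Learning Research}, 20:1--24, 2019.

\bibitem{R20}
D.~Ryabko.
\newblock {\em Universal Time-Series Forecasting with Mixture Predictors}.
\newblock Springer, 2020. arXiv:2010.00297.

\bibitem{S87}
Yu.~M. Shtarkov.
\newblock Universal sequential coding of single messages.
\newblock {\em Problems of Information Transmission}, 23(3):175--186, 1987.

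\bibitem{Z26}
I.~Zadik.
\newblock A Bayesian proof and interpretation of Talagrand's majorizing measure theorem.
\newblock arXiv:2605.30321, 2026.
\end{thebibliography}
\end{document}
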